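# THE EXACT EXPONENTS OF THE DANG–SUN–XU INERTIAL CQ ALGORITHMS AND OF SHORT-STEP HEAVY-BALL METHODS WITH BOUNDED MOMENTUM PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial relaxed CQ algorithms of Dang, Sun and Xu build their halfspaces at the current iterate and step from an extrapolated point. We construct one consistent, infinite-dimensional split feasibility problem, with a distance function as level function, on which no inertial parameters in $[0,1]$ give these fixed-step algorithms a residual $O(k^{-p})$ with $p>1/2$. The exponent $1/2$ is attained without inertia. The same problem determines the best exponent of the heavy-ball method on smooth convex functions, for nonnegative coefficients with bounded momentum products and stepsizes $O(\sqrt k)$. Even if these coefficients are chosen with full knowledge of the objective, the errors are either unbounded or at least $k^{-3/2-o(1)}$. Conversely, for every smooth convex function with a minimizer, some coefficients in this class attain $O(k^{-3/2})$.

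*2020 Mathematics Subject Classification.* Primary: 65K05, 90C25; Secondary: 90C60.

*Key words and phrases.* Split feasibility problem, inertial technique, heavy-ball method, lower bound.

## 1. Introduction.

Let $A:H^1\to H^2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H^1$ and $Q\subset H^2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [3] asks for a point with

$$x\in C,\qquad Ax\in Q.\tag{1.1}$$

Put $r(x)=\operatorname{dist}(Ax,Q)$ and $f=r^2/2$. Byrne's CQ algorithm [2] is the projected gradient method for $f$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [17] replaces these sets by

$$C_k=\{x: c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{h: q(Ax^k)+\langle\eta^k,h-Ax^k\rangle\le0\},$$

where $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$. Following Alvarez and Attouch [1], Dang, Sun and Xu [4] added an extrapolation:

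$$\begin{aligned}y^k&=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}&=(1-\alpha_k)y^k+\alpha_kP_{C_k}\big[y^k-\gamma_kA^T(I-P_{Q_k})Ay^k\big].\end{aligned}\tag{1.2}$$

Their first algorithm has $\alpha_k=1$, and their second has $\inf\alpha_k>0$. Both use $\theta_k\in[0,1)$ and a fixed stepsize in $(0,2/\|A\|^2)$. They observed faster convergence in experiments but gave no rate. We ask whether any choice of inertia improves the order of convergence.

For arbitrary nonsmooth level functions, oracle lower bounds already exclude this [13]. We therefore take the favorable data $C=H^1$, $c\equiv-1$ and $q=\operatorname{dist}(\cdot,Q)$. Without inertia, (1.2) is then gradient descent, and $r(x^k)=O(k^{-1/2})$. If $Q_k$ were built at $Ay^k$, Nesterov's parameters [14] would give $O(1/k)$. Accelerated halfspace methods such as [5] also linearize at auxiliary points. In (1.2), however, $Q_k$ is built at $Ax^k$. As long as $r(x^k)>0$, the iteration is therefore Polyak's heavy-ball method [15],

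$$x^{k+1}=x^k+\theta_k(x^k-x^{k-1})-s_k\nabla f(x^k),\tag{1.3}$$

with the trajectory-dependent stepsize

$$s_k=\alpha_k\gamma_k\left[1+\theta_k\frac{\langle\eta^k,A(x^k-x^{k-1})\rangle}{r(x^k)}\right]_+.\tag{1.4}$$

Ghadimi, Feyzmahdavian and Johansson [7] proved an $O(1/k)$ rate for (1.3) on smooth convex functions. For constant coefficients, Lessard, Recht and Packard [10] found a cycle, and Goujaud, Taylor and Dieuleveut [8] ruled out acceleration on the strongly convex class. The closest work is that of Ma and Zhang [12], who exclude Nesterov's rate for arbitrary schedules fixed in advance. Such results do not apply to (1.4), or to inertial rules that inspect the iterates.

We construct a single problem that works for all coefficient sequences in a given class, however they are produced. Assume that

$$s_k\ge0,\qquad\theta_k\ge0,\qquad\theta_j\theta_{j+1}\cdots\theta_k\le M\quad(j\le k)\tag{1.5}$$

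for some $M\ge1$. This includes every choice $\theta_k\in[0,1]$. We prove three results.

1. On this problem, if (1.5) holds, $s_k=O(\sqrt k)$ and $f(x^k)$ is bounded, then $f(x^k)\ge k^{-3/2-o(1)}$ (Theorem 4.1).
2. On the same problem, the algorithms of [4] never have $r(x^k)=O(k^{-p})$ with $p>1/2$ (Theorem 4.2).
3. For every smooth convex function with a minimizer, some bounded stepsizes and inertial parameters satisfying (1.5) give an error $O(k^{-3/2})$ (Theorem 5.1).

The lower bounds use a tree of oscillators. An oscillator sampled at well separated points can excite a new oscillator at each of them without feeling a reaction. While momentum is retained, each generation then has roughly $\sum s_k^2$ times the energy of the preceding one. This limits $\sum s_k^2$, and the Cauchy–Schwarz inequality produces the exponent $3/2$. To separate the points for arbitrary coefficients, we use the classical invariance of Cauchy laws [11].

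The lower bounds are the main contribution. We claim no priority for the exponent in the upper bound: we recall an $O(k^{-3/2})$ estimate for randomized schedules by He and Zhang [9]. Theorem 5.1 is proved independently and shows attainment within (1.5). Random step lengths that make a first-order identity exact appear in [18], and restarted Hamiltonian motion appears in [6].

Section 2 collects two lemmas. Section 3 proves the instability estimate, and Section 4 applies it to the SFP. Section 5 gives the matching algorithm.

## 2. Preliminaries.

A *heavy-ball sequence* satisfies (1.3) for $k\ge1$, with $x^1=x^0$ and nonnegative coefficients. We set

$$v_0=0,\qquad v_k=\theta_kv_{k-1}+s_k,\qquad T_k=v_1+\dots+v_{k-1}.$$

**Definition 2.1.** An integer interval $[n_0,n]$ is *undamped* if $\theta_{n_0+1}\cdots\theta_n\ge1/2$. An empty product equals $1$.

**Lemma 2.1.** *(i) Under (1.5), $v_k\le2M\max_I\sum_{j\in I}s_j$, where $I$ ranges over the undamped subintervals of $[1,k]$.*

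*(ii) Let $z^k$ be a heavy-ball sequence for $\mu z^2/2$ with $\mu>0$ and $z^0=1$. If $\mu T_N\le1/2$, then $z^k\in[1/2,1]$ for $k\le N$, and*

$$\mu v_k/2\le z^k-z^{k+1}\le\mu v_k\qquad(1\le k<N).$$

*Proof.* We have $v_k=\sum_js_jP_j$ with $P_j=\theta_{j+1}\cdots\theta_k\le M$. For each $i\ge0$, the indices with $2^{-i-1}M<P_j\le2^{-i}M$ span an undamped interval. Summing over $i$ proves (i). Part (ii) follows by induction from $z^k-z^{k+1}=\theta_k(z^{k-1}-z^k)+\mu s_kz^k$. □

**Definition 2.2.** A differentiable function $\varphi$ on a Hilbert space $X$ is *$\varepsilon$-quadratic* if $\varphi(0)=0$, $\nabla\varphi(0)=0$, and there is a positive definite operator $\Lambda\le I$ such that, for all $x,y$,

$$\tfrac{1-\varepsilon}2\langle\Lambda y,y\rangle\le\varphi(x+y)-\varphi(x)-\langle\nabla\varphi(x),y\rangle\le\tfrac{1+\varepsilon}2\langle\Lambda y,y\rangle.\tag{2.1}$$

The next lemma turns such a function into a distance function.

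**Lemma 2.2.** *Let $\varphi$ be $\varepsilon$-quadratic with $\varepsilon=1/\log N\le1/2$. Put $\beta=1/2+\varepsilon$, $g=\varphi^\beta/100$ and $\Omega=\{\varphi\le N^3\}$. There is a closed convex set $S\subset X\times\mathbb R$ containing $0$ such that $d_S(x):=\operatorname{dist}((x,0),S)$ satisfies*

$$d_S=g,\qquad\nabla(d_S^2/2)=10^{-4}\beta\varphi^{2\varepsilon}\nabla\varphi\qquad\text{on }\Omega,$$

*and $d_S\ge N^{3/2}/100$ outside $\Omega$.*

*Proof.* Since $\varphi\ge0$, (2.1) gives $\langle\nabla\varphi(x),y\rangle^2\le2(1+\varepsilon)\varphi(x)\langle\Lambda y,y\rangle$. Hence, almost everywhere on any line,

$$\varphi\varphi''\ge\tfrac{1-\varepsilon}{2(1+\varepsilon)}(\varphi')^2\ge(1-\beta)(\varphi')^2.$$

Thus the $C^1$ function $g$ is convex. Also $\|\nabla g\|\le\varphi^\varepsilon/50\le1/2$ on $\Omega$.

For $x\in\Omega\setminus\{0\}$, concavity of $t^\beta$ and (2.1) give

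$$g(x+y)\le g(x)+\langle\nabla g(x),y\rangle+\|y\|^2/(4g(x)).$$

Bound the left side from below by the tangent at $x'$, and take $y=2g(x)(\nabla g(x')-\nabla g(x))$. We obtain

$$g(x)-g(x')-\langle\nabla g(x'),x-x'\rangle\ge g(x)\|\nabla g(x)-\nabla g(x')\|^2,\tag{2.2}$$

which also holds for $x=0$.

For $x\in\Omega$ put $\mathbf n(x)=(\nabla g(x),\sqrt{1-\|\nabla g(x)\|^2})$ and $\pi(x)=(x,0)-g(x)\mathbf n(x)$. Define

$$S=\{w:\langle\mathbf n(x'),w-\pi(x')\rangle\le0\ \text{ for all }x'\in\Omega\}.$$

The number $\langle\mathbf n(x'),\pi(x)-\pi(x')\rangle$ equals $\frac12g(x)\|\mathbf n(x)-\mathbf n(x')\|^2$ minus the left side of (2.2). It is nonpositive because $\|\mathbf n(x)-\mathbf n(x')\|^2\le2\|\nabla g(x)-\nabla g(x')\|^2$. Hence $\pi(x)\in S$, and so $\pi(x)=P_S(x,0)$. This proves the assertions on $\Omega$. The last assertion follows from convexity of $d_S$ along rays from $0$. □

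## 3. An instability estimate for inertial iterations.

In this section $N$ is a large integer, and

$$\ell=\log N,\qquad K=\exp(\ell^{2/3}).$$

Thus $K=N^{o(1)}$, while every fixed power of $\ell$ is $K^{o(1)}$. In estimates involving the coefficients, implied constants may depend on $M$, and $N$ is large in terms of $M$.

### 3.1. Oscillations with a random frequency.

Assume (1.5) and fix an undamped interval $[n_0,n]\subset[1,N]$. On it put

$$h_k=\theta_{n_0+1}\cdots\theta_k\in[1/(2M),M],\qquad m_k=s_k/h_k.$$

The heavy-ball recurrence for $\lambda z^2/2$ becomes the equation of a discrete string:

$$\frac{z_{k+1}-z_k}{h_k}-\frac{z_k-z_{k-1}}{h_{k-1}}=-\lambda m_kz_k.\tag{3.1}$$

Let $u_{jl}(\lambda)$ be the value at $l\ge j$ of the solution with $z_j=0$ and $z_{j+1}=h_j$. Choose two solutions $z,z'$ whose constant Wronskian $(z_kz'_{k+1}-z_{k+1}z'_k)/h_k$ is $1$. Then $u_{jl}=z_jz'_l-z_lz'_j$, so $u_{jl}$ also solves (3.1) in its first index.

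For $n_0\le j<l\le n$ define

$$\mathcal E_\lambda(z)=\sum_{k=j}^{l-1}\frac{|z_{k+1}-z_k|^2}{h_k}-\lambda\sum_{k=j+1}^{l-1}m_k|z_k|^2.$$

Put $\lambda_*=-K^{-2}$, and let $\zeta$ be a centered Cauchy variable of scale $1/K$.

**Lemma 3.1.** *Prescribe real values of $z$ on a subset of $[j,l]$ containing both endpoints. For complex $\lambda\notin[0,\infty)$ there is a unique extension satisfying (3.1) at the other indices. Its energy $D(\lambda)=\mathcal E_\lambda(z)$ is a real rational function. For $t\ge1$,*

$$D(\lambda_*)/t\le|D(\zeta^2)|\le tD(\lambda_*)$$

*with probability at least $1-3t^{-1/2}$.*

*Proof.* Summation by parts expresses $\mathcal E_\lambda(z)$ as a sum, over the prescribed indices, of $\bar z_k=z_k$ times a linear expression in $z$. Zero data therefore give zero energy, which forces $z=0$ when $\lambda\notin[0,\infty)$. This proves unique solvability, and rationality follows.

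By the form of $\mathcal E_\lambda$, the function $W(\omega)=-D(\omega^2)/\omega$ has nonnegative imaginary part in the upper half-plane. For $b>0$, the Poisson formula for the bounded analytic function $e^{ibW}$ gives

$$\mathbb E e^{ibW(\zeta)}=e^{ibW(i/K)}=e^{-bKD(\lambda_*)}.$$

So $W(\zeta)$ is Cauchy of scale $KD(\lambda_*)$, or zero if this scale vanishes. Consequently $D(\zeta^2)$ is $D(\lambda_*)$ times a product of two standard Cauchy variables. Each factor has modulus outside $[t^{-1/2},t^{1/2}]$ with probability at most $4/(\pi\sqrt t)$. □

The extension at $\lambda_*$ minimizes $\mathcal E_{\lambda_*}$. Let $a_{jl}$ and $b_{jl}$ be the minima for the endpoint values $(1,0)$ and $(0,1)$, respectively. Then

$$\frac1{MN}\le a_{jl},b_{jl}\le2M,\qquad a_{jl}\le2a_{jn}+2b_{jl}.\tag{3.2}$$

The first bounds follow from the Cauchy–Schwarz inequality and from testing with a coordinate vector. For the last one, truncation shows that the minimizer for $a_{jn}$ takes a value in $[0,1]$ at $l$. On $[j,l]$, subtract that multiple of the minimizer for $b_{jl}$.

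**Lemma 3.2.** *Evaluate all polynomials $u$ at $\zeta^2$, and let $t\ge1$.*

*(i) For $j<l$, $\ \mathbb P\big(|u_{jl}|<1/(t\sqrt{a_{jl}b_{jl}})\big)\le6t^{-1/2}$.*

*(ii) For $j<k<l$, $\ \mathbb P\big(|u_{jk}u_{kl}|>t|u_{jl}|/a_{kl}\big)\le3t^{-1/2}$.*

*(iii) For $j\le k<l$, $\ \mathbb P\big(|u_{jl}-u_{jk}|\ge K^{-2}\sqrt{b_{jl}/a_{jl}}\big)\ge\kappa\ell^{-2}$, where $\kappa=\kappa(M)>0$.*

*Proof.* (i) The solution with endpoint values $z_j,z_l$ is $z_k=(z_ju_{kl}+z_lu_{jk})/u_{jl}$. Its energy is

$$\frac{u_{jl}-u_{j+1,l}}{h_ju_{jl}}z_j^2-\frac{2z_jz_l}{u_{jl}}+\frac{u_{jl}-u_{j,l-1}}{h_{l-1}u_{jl}}z_l^2.\tag{3.3}$$

Let $D_\pm$ correspond to the values $(a_{jl}^{-1/2},\pm b_{jl}^{-1/2})$. Then

$$D_--D_+=\frac4{u_{jl}\sqrt{a_{jl}b_{jl}}},\qquad D_-(\lambda_*)+D_+(\lambda_*)=4.$$

Apply Lemma 3.1 to both functions.

(ii) Prescribe the values $0,1,0$ at $j,k,l$. Summation by parts and constancy of the Wronskian give

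$$D=\frac1{h_k}\left(\frac{u_{j,k+1}}{u_{jk}}-\frac{u_{k+1,l}}{u_{kl}}\right)=\frac{u_{jl}}{u_{jk}u_{kl}}.$$

Since $D(\lambda_*)\ge a_{kl}$, Lemma 3.1 gives the claim.

(iii) For complex $w$ we have $\mathbb E\log|\zeta-w|\ge\log|i/K-w|$, with equality for real $w$. By unique solvability, all zeros of $\omega\mapsto u_{jl}(\omega^2)$ are real. Moreover, $u_{jk}(\lambda_*)$ increases with $k$. Factoring the polynomials and using (3.3), we get

$$\mathbb E\log\left|1-\frac{u_{jk}}{u_{jl}}\right|\ge\log\left(1-\frac{u_{jk}(\lambda_*)}{u_{jl}(\lambda_*)}\right)\ge\log(h_{l-1}b_{jl}).$$

Thus $V=\log\big(|1-u_{jk}/u_{jl}|/(h_{l-1}b_{jl})\big)$ has nonnegative mean.

If $k>j$, parts (i) and (ii) give $|u_{jk}/u_{jl}|\le t^2\sqrt{b_{kl}/a_{kl}}$ except with probability $9t^{-1/2}$. If $k=j$, the ratio is zero. By (3.2), $V\le O(\ell)+2\log t$ outside the same event, so $\mathbb E(V+1)_+^2=O(\ell^2)$. Since $\mathbb E(V+1)_+\ge1$, the Cauchy–Schwarz inequality bounds $\mathbb P(V>-1)$ below by a positive multiple of $\ell^{-2}$.

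Finally, remove the exceptional event of (i) with $t=K$, whose probability is $o(\ell^{-2})$. On what remains,

$$|u_{jl}-u_{jk}|\ge\frac{h_{l-1}}{eK}\sqrt{b_{jl}/a_{jl}}\ge K^{-2}\sqrt{b_{jl}/a_{jl}}.\qquad\square$$

### 3.2. A tree of oscillators.

**Theorem 3.1.** *For every sufficiently large $N$ there are a separable Hilbert space $X_N$, a $(1/\ell)$-quadratic function $\varphi_N$ and a unit vector $e_N$ with the following property. Suppose that a heavy-ball sequence for $\varphi_N$ starts at $e_N$, satisfies (1.5), and has*

$$s_k\le N,\qquad\varphi_N(x^k)\le N^3\qquad(k\le N).$$

*If $N$ is large in terms of $M$, then $\varphi_N(x^k)\ge N^{-15}$ for $k\le N$, and every undamped interval $I\subset[1,N]$ satisfies*

$$\sum_{k\in I}\min\{s_k,1\}^2\le K^{31}.\tag{3.4}$$

*Proof.* **Step 1: the function.** Put $d=\lceil\ell^4\rceil$, $d_0=\lceil3\ell^{1/3}\rceil$, $G=\lceil\ell\rceil$ and $\mathbf1=(1,\dots,1)\in\mathbb R^d$. Consider the open cubes

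$$(0,1)^d+\mathbf z+\tfrac t{d+1}\mathbf1,\qquad\mathbf z\in\mathbb Z^d,\quad t=0,\dots,d.$$

The *core* of a cube consists of its points at distance at least $1/(2d+2)$ from its boundary. Each point lies in at most $d+1$ cubes. It lies in at least one core, because each coordinate excludes at most one value of $t$. Products of scalar cutoffs give smooth functions $\psi_B$, compactly supported in $B$ and equal to $1$ on its core, with $C^2$ norms $d^{O(1)}$. We take them to be translates of one another. Fix also a smooth scalar function $\psi$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

Choose $(m,a,w)$ uniformly, where $m,a$ are powers of $2$ in $[N^{-2},N^2]$ and $w\in N^{-8}\mathbb Z\cap[1/4,1]$. There are at most $N^9$ triples. Independently, take independent copies $\zeta_1,\dots,\zeta_d$ of $\zeta$, and let $\lambda_\nu$ be the point of $[K^{-4},1]$ nearest to $\zeta_\nu^2$.

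Call a cube *admissible* if its closure avoids $0$ and it meets the slab

$$\Sigma=\{y:\max_{\nu\le d_0}|y_\nu|\le K^{12}/a\}.$$

Define scales by

$$F_1=N^{-14},\qquad\delta_i=K^{-9}mF_i,\qquad F_{i+1}=K^{-5}\delta_i.$$

A *node* of depth $i\le G$ is a word $\tau$ of $i-1$ cubes. The root is the empty word $\varnothing$, and the children of $\tau$ are the words $\tau B$. Let $Y$ be the Hilbert space of square-summable families consisting of a scalar $z$ and a vector $y_\tau\in\mathbb R^d$ for each node. On $Y$ define

$$\begin{aligned}\Phi={}&\tfrac12N^{-5}z^2+\tfrac12\sum_{\tau,\nu}\lambda_\nu y_{\tau,\nu}^2+N^{-22}\psi\big(N^8(z-w)\big)\sin\big(N^8\langle\mathbf1,y_\varnothing\rangle\big)\\&+K^{-5}\sum_{i<G}\ \sum_{\operatorname{depth}\tau=i}\ \sum_{B\text{ admissible}}\delta_i^2\,\psi_B(y_\tau/\delta_i)\sin\big(\langle\mathbf1,y_{\tau B}\rangle/\delta_i\big).\end{aligned}$$

The nonquadratic terms form a locally finite sum that vanishes near $0$. The term containing $\psi$ has Hessian norm $O(dN^{-6})$. At any point, each $y_\tau$ occurs in at most $d+2$ terms of the last sum with nonzero Hessian. That sum therefore has Hessian norm $K^{-5}d^{O(1)}$. These bounds are $o(1/\ell)$ times the respective quadratic lower bounds $N^{-5}$ and $K^{-4}$. Hence $\Phi$ is $(1/\ell)$-quadratic.

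Let $X_N$ be the space of square-integrable $Y$-valued functions of the random parameters, and put $\varphi_N(x)=\mathbb E\Phi(x)$. This function is again $(1/\ell)$-quadratic, and

$$\varphi_N(x)\ge\tfrac14N^{-5}\|x\|^2.\tag{3.5}$$

Let $e_N$ have $z=1$ and all $y_\tau=0$. The gradient acts pointwise in the parameters. Thus each parameter value carries a heavy-ball sequence for $\Phi$, with the same deterministic coefficients $\theta_k,s_k$.

Since $T_N\le MN^3$, Lemma 2.1(ii) applies to the uncoupled scalar sequence $z^k$ with $\mu=N^{-5}$. For the smallest $w$, this sequence never activates $\psi$. Hence (3.5) gives $\varphi_N(x^k)\ge N^{-15}$.

**Step 2: selection of times.** Suppose that (3.4) fails on $I=[n_0,n]$, and use the notation of Subsection 3.1. Discard $n$ and the indices with $s_j<1/N$. Sort the others into $O(\ell^2)$ classes according to

$$m\le m_j<2m,\qquad a\le a_{jn}<2a.$$

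Take a class that contributes most to the sum in (3.4), and delete its first element. The remaining set $J$ satisfies

$$|J|\min\{m,1\}^2\ge K^{30}.\tag{3.6}$$

From now on, $m$ and $a$ have these values.

The deleted index ensures that $v_{j-1},v_j\ge1/(2M^2N)$ for $j\in J$. By Lemma 2.1(ii), $z^j$ is at distance at least $N^{-7}$ from every other $z^k$ with $k\le N$. Let $w_j$ be a grid point nearest to $z^j$. These points are distinct. For $w=w_j$, the factor $\psi$ equals $1$ at time $j$ and vanishes near all other $z^k$.

**Step 3: selection of frequencies.** Put $U_{jl}=(u_{jl}(\lambda_\nu))_{\nu\le d}$ and

$$Z=\sum_w\sum_{k=1}^N\|x^k(m,a,w,\zeta_1,\dots,\zeta_d)\|_Y^2.$$

Call a pair $j<k$ in $J$ *bad* if $|u_{jk}u_{kn}|>K^2|u_{jn}|/a$ at some $\lambda_\nu$ with $\nu\le d_0$. We claim that the following hold together with probability $1-o(1)$.

(a) $Z\le N^{19}$.

(b) $|u_{jn}(\lambda_\nu)|\ge N^{-5}$ for all $j\in J$ and $\nu\le d_0$.

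(c) There are at most $K^{-1/2}|J|^2$ bad pairs.

(d) For all $j\in J$ and $j<l\le n$, either $\max_{\nu\le d_0}|u_{jl}(\lambda_\nu)|>2K^3/a$, or $\|U_{jl}-U_{jk}\|_\infty>K^{-9}$ for every $k\in[j,l-1]$.

Except with probability $2d/K$, we have $\lambda_\nu=\zeta_\nu^2$ for all $\nu$. By (3.5), $\mathbb EZ\le4N^{18}$, which gives (a). Lemma 3.2(i) with $t=N^4$ and a union bound give (b). Lemma 3.2(ii) with $t=K^2$ and Markov's inequality give (c).

For (d), suppose first that $b_{jl}\le K^{-12}a$. Then $a_{jl}\le6a$ by (3.2). By Lemma 3.2(i) with $t=K^3/5$, a given coordinate fails to give the first alternative with probability at most $1/K$. All $d_0$ coordinates fail with probability at most $K^{-d_0}\le N^{-3}$.

Otherwise (3.2) gives $b_{jl}/a_{jl}\ge K^{-12}/6$. By Lemma 3.2(iii), the second alternative fails for a given $k$ with probability at most $\exp(-\kappa\ell^2)$. Union bounds over the pairs and triples prove (d).

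Fix frequencies satisfying (a)–(d).

**Step 4: exact propagation.** Say that a node *fires at $j$* if the cutoff coupling it to its parent equals $1$ at time $j$, and the parent avoids the support of that cutoff at all other times up to $n$. The parent of the root is $z$.

A whole subtree stays at zero up to and including the first time its parent meets this support. At that time the sine factor vanishes, so the coupling exerts no force on the parent. In particular, for $w=w_j$ the scalar $z$ follows its uncoupled trajectory, and the root fires at $j$.

We claim that a node $\tau$ of depth $i$ that fires at $j\in J$ satisfies

$$y_\tau^l=-m_jF_iU_{jl}\qquad(j\le l\le n).\tag{3.7}$$

Its parent contributes the gradient $F_i\mathbf1$ at time $j$ and nothing at other times. So (3.7) holds as long as the children exert no force. The corresponding rescaled positions are

$$y_\tau^l/\delta_i=-K^9(m_j/m)U_{jl}.$$

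By (d), each of these either lies outside every admissible cube, or has sup-distance greater than $1$ from all earlier positions, including $0$. Thus no admissible cube is visited twice. Whenever a child coupling is active, that child is still at zero and exerts no force. Induction on $l$ proves (3.7).

It also follows that, if $i<G$, $j<k\le n$ and $y_\tau^k/\delta_i\in\Sigma$, then some child of $\tau$ fires at $k$. Indeed, a cube containing this point in its core is admissible. Different times give different children.

**Step 5: counting.** Apply (3.7) to the root for $w=w_j$. Together with (a) and (b), it gives

$$N^{-5}\le|u_{jn}(\lambda_\nu)|\le N^{26}\qquad(j\in J,\ \nu\le d_0).$$

Sort $J$ by the dyadic sizes of these $d_0$ numbers. There are $O(\ell)^{d_0}=K^{o(1)}$ classes, so one class $J'$ has $|J'|\ge K^{-o(1)}|J|$.

If $j<k$ lie in $J'$ and the pair is not bad, then $|u_{jk}(\lambda_\nu)|\le2K^2/a$ for $\nu\le d_0$. By Step 4, every node of depth less than $G$ that fires at $j$ has a child that fires at $k$.

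By (c), the proportion of $G$-element subsets of $J'$ that contain a bad pair is at most $K^{-1/2+o(1)}$. Hence at least $\frac12(|J'|/G)^G$ subsets $j_1<\dots<j_G$ contain none. Each determines a parameter $w_{j_1}$ and a node of depth $G$ that fires at $j_G$. Different subsets give different parameter–node pairs. At time $j_G+1$ the node has norm at least

$$s_{j_G}F_G\ge N^{-15}(K^{-14}m)^G.$$

Using (3.6), we conclude that

$$Z\ge\tfrac12N^{-30}\left(\frac{|J'|m^2}{GK^{28}}\right)^G\ge\tfrac12N^{-30}K^G>N^{19}.$$

This contradicts (a). □

## 4. The split feasibility problem and its lower bounds.

### 4.1. The problem.

Let $S_N$ be the set that Lemma 2.2 assigns to $\varphi_N$. With $N$ ranging over all sufficiently large integers, put

$$H^1=\ell^2(\mathbb N)\oplus\bigoplus_NX_N,\qquad H^2=\ell^2(\mathbb N)\oplus\bigoplus_N(X_N\times\mathbb R).$$

On the first summand, $A$ multiplies coordinate $i\ge1$ by $2^{-i/2}$. On $X_N$ it is the map $x\mapsto(x,0)$. Let

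$$C=H^1,\qquad Q=H^2\cap\Big(\{0\}\times\prod_NN^{-1}S_N\Big),\qquad x^0=x^1=\big((1/i)_i,(e_N/N)_N\big).$$

Then $\|A\|=1$ and $0$ solves (1.1). The function $f=r^2/2$ is convex, has a $1$-Lipschitz gradient, and has minimum $0$. These data are fixed throughout the section.

Apply Lemma 2.1(ii) to the first coordinate $i$ with $2^i\ge2T_k$. It shows that every heavy-ball sequence satisfies

$$r(x^k)\ge\frac{\kappa_0}{\sqrt{T_k+2}\,\log(T_k+2)}\tag{4.1}$$

with an absolute constant $\kappa_0>0$.

**Lemma 4.1.** *Suppose that a heavy-ball sequence for $f$ satisfies (1.5), that $f(x^k)$ is bounded, and that $s_k\le k$ for large $k$. Then, uniformly over undamped $I\subset[1,N]$,*

$$\sum_{k\in I}\min\{s_k,1\}^2\le N^{o(1)}.\tag{4.2}$$

*Consequently,*

$$T_N\le N^{1+o(1)}\big(\sqrt N+\max_{k\le N}s_k\big).\tag{4.3}$$

*Proof.* Let $\hat x^k$ be $N$ times the $X_N$-component of $x^k$. If $\varphi_N(\hat x^k)>N^3$, Lemma 2.2 gives $r(x^k)\ge\sqrt N/100$. For large $N$ this never happens. Therefore $\hat x^k$ is a heavy-ball sequence for $\varphi_N$ with stepsizes

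$$\hat s_k=10^{-4}\beta\,\varphi_N(\hat x^k)^{2/\log N}s_k\le s_k.$$

Theorem 3.1 applies. Its bound $\varphi_N(\hat x^k)\ge N^{-15}$ shows that $\hat s_k$ is at least a fixed positive multiple of $s_k$ for $k\le N$. So (3.4) gives (4.2).

By the Cauchy–Schwarz inequality, the stepsizes $s_k\le1$ in $I$ sum to at most $N^{1/2+o(1)}$. There are at most $N^{o(1)}$ others. Lemma 2.1(i) now gives (4.3). □

### 4.2. Lower bounds on the rate of convergence.

**Theorem 4.1.** *Let $x^k$ be any heavy-ball sequence for the problem of Subsection 4.1 that satisfies (1.5) and has $\sup_kf(x^k)<\infty$.*

*(i) If $s_k=O(\sqrt k)$, then $f(x^k)\ge k^{-3/2-o(1)}$.*

*(ii) If $0<\inf s_k\le\sup s_k<\infty$, then $f(x^k)\ge k^{-1-o(1)}$.*

*Proof.* Part (i) follows from (4.1) and (4.3). In case (ii), (4.2) shows that undamped subintervals of $[1,N]$ have length $N^{o(1)}$. Lemma 2.1(i) gives $T_N\le N^{1+o(1)}$, and (4.1) applies again. □

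For the relaxed CQ iteration, the stepsizes (1.4) are not bounded in advance. The next proof obtains the required bound from the assumed rate.

**Theorem 4.2.** *Apply (1.2) to the problem of Subsection 4.1, with $c\equiv-1$, $q=\operatorname{dist}(\cdot,Q)$, and arbitrary $\theta_k,\alpha_k\in[0,1]$ and $\gamma_k\in[0,2]$.*

*(i) If $\inf\alpha_k\gamma_k>0$, as in both algorithms of [4], then $\limsup k^pr(x^k)=\infty$ for every $p>1/2$.*

*(ii) In all cases, $\limsup k^pr(x^k)=\infty$ for every $p>3/4$.*

*Proof.* Write $r_k=r(x^k)$. By induction and (4.1), every $r_k$ is positive and (1.3)–(1.4) hold.

We first note that

$$r(2x-y)\le27\big(r(x)+r(y)\big)\qquad\text{if }r(x),r(y)\le1/100.\tag{4.4}$$

Indeed, by Lemma 2.2 the rescaled $X_N$-components satisfy $\varphi_N(\hat x),\varphi_N(\hat y)\le N^2$. By (2.1),

$$\varphi_N(2\hat x-\hat y)\le27\max\{\varphi_N(\hat x),\varphi_N(\hat y)\}\le N^3.$$

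Apply Lemma 2.2 again and sum the squared distances. On the first summand, use the triangle inequality.

Suppose now that $r_k=O(k^{-p})$ with $p>1/2$. We may assume $p<1$. Convexity gives

$$r_k-r_{k-1}\le\langle\eta^k,A(x^k-x^{k-1})\rangle\le r(2x^k-x^{k-1}).\tag{4.5}$$

From (1.4), (4.4), (4.5) and (4.1),

$$s_k=O(1+r_{k-1}/r_k)=O\big(1+k^{-p}\sqrt{T_k+2}\,\log(T_k+2)\big).\tag{4.6}$$

Since $\theta_k\le1$, it follows that

$$T_N\le N\sum_{k<N}s_k=O\big(N^2+N^{2-p}\sqrt{T_N+2}\,\log(T_N+2)\big).$$

Put $t=\limsup\log(T_N+2)/\log N$. The last estimate and (4.1) give $2p\le t\le4-2p$. By (4.6),

$$\max_{k\le N}s_k\le N^{t/2-p+o(1)},\qquad0\le t/2-p<1.$$

So Lemma 4.1 applies, and $t\le\max\{3/2,\,1+t/2-p\}$. The inequality

$$t\le1+t/2-p\tag{4.7}$$

is impossible, because it gives $t\le2-2p<2p$. Hence $2p\le t\le3/2$, which proves (ii).

Assume also that $\inf\alpha_k\gamma_k>0$. By (1.4) and (4.5), $s_k\ge\alpha_k\gamma_k/2$ unless $r_k<2r_{k-1}/3$. The sequence $r_k$ is bounded above. Since $t<3$, (4.1) gives $r_k\ge N^{-2}$ for $k\le N$ and large $N$. Therefore at most $O(\log N)$ consecutive indices in $[1,N]$ have $s_k<\alpha_k\gamma_k/2$.

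By (4.2), undamped subintervals of $[1,N]$ thus have length $N^{o(1)}$. Lemma 2.1(i) gives $T_N\le N^{1+o(1)}\max_{k\le N}s_k$. This implies (4.7), a contradiction, and proves (i). □

## 5. A modified inertial algorithm and its rate of convergence.

In this section $f$ is any convex function on a Hilbert space with a $1$-Lipschitz gradient and a minimizer $x^*$. Normalize $f(x^*)=0$ and put $R=\|x^0-x^*\|>0$.

Let $\rho$ be Dickman's function [16, Chapter III.5]. It vanishes on $(-\infty,0)$, equals $1$ on $[0,1]$, and satisfies $t\rho'(t)=-\rho(t-1)$ for $t>1$. On $[0,\infty)$ it is positive and nonincreasing, decays faster than any power, and obeys

$$t\rho(t)=\int_{t-1}^t\rho.\tag{5.1}$$

Let $\tau\ge1$ be a random variable with $\mathbb P(\tau>t)=\rho(t)$ for $t\ge0$. If $\chi$ is continuous and of polynomial growth, then

$$\mathbb E[\tau\chi(\tau-1)]=\int_0^\infty\rho\chi=\mathbb E\int_0^\tau\chi.\tag{5.2}$$

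**Lemma 5.1.** *Let $\varphi=\sigma f$ with $0<\sigma\le1$, and define*

$$\mathcal H(y,v)=\varphi(y)+\tfrac12\|v\|^2+\tfrac12\int_0^1t\|\nabla\varphi(y+tv)\|^2dt.$$

*Put $z=y+(\tau-1)v$, $v^+=v-\tau\nabla\varphi(z)$ and $y^+=z+v^+$. Then*

$$\mathbb E\mathcal H(y^+,v^+)\le(1+\kappa_1\sigma^2)\mathcal H(y,v)$$

*with an absolute constant $\kappa_1$.*

*Proof.* Write $\mathcal H=\mathcal H(y,v)$, $g_t=\nabla\varphi(y+tv)$, $\phi(t)=\|g_t\|^2$ and $\Gamma(u)=\frac12\int_0^1t\phi(u+t)\,dt$. Smoothness and nonnegativity give

$$\phi(t)=O((1+t)^2\sigma\mathcal H),\qquad\|g_\tau-g_{\tau-1}\|^2\le2\sigma^2\mathcal H.$$

Also $y^++tv^+=y+(\tau+t)v-(1+t)\tau g_{\tau-1}$. Expand each term of $\mathcal H(y^+,v^+)$, using

$$2\langle g_\tau,g_{\tau-1}\rangle=\phi(\tau)+\phi(\tau-1)-\|g_\tau-g_{\tau-1}\|^2.$$

The result is

$$\begin{aligned}\mathcal H(y^+,v^+)\le{}&\varphi(y+\tau v)-\tau\langle g_{\tau-1},v\rangle+\tfrac12\|v\|^2\\&+\tfrac{\tau(\tau-1)}2\phi(\tau-1)-\tfrac\tau2\phi(\tau)+\Gamma(\tau)+O(\tau^4\sigma^2\mathcal H).\end{aligned}$$

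By (5.2), the first two terms together have mean $\varphi(y)$. The two terms containing $\phi$ have mean

$$\tfrac12\int_0^\infty\rho(t)\big(t\phi(t)-\phi(t+1)\big)dt.$$

Since $2\Gamma'(u)=\phi(u+1)-\int_u^{u+1}\phi$, (5.1) and (5.2) show that $\mathbb E\Gamma(\tau)-\Gamma(0)$ is the negative of this number. □

**Algorithm 5.1 (one stage).**

Initialization: Take $\bar x$ and $\Delta>0$ with $f(\bar x)\le\Delta\le R^2$ and $\|\bar x-x^*\|\le R$. For a small absolute constant $\sigma_0$, put

$$n=\big\lceil(10R^2/(\sigma_0\Delta))^{2/3}\big\rceil,\qquad\sigma=\sigma_0/\sqrt n,\qquad z^0=z^1=\bar x,\qquad v^0=0.$$

Iterative step: With independent copies $\tau_i$ of $\tau$, set

$$v^i=v^{i-1}-\sigma\tau_i\nabla f(z^i),\qquad z^{i+1}=z^i+\tau_{i+1}v^i.$$

Stop at the first $i$ with $f(z^i)\le0.9\Delta$.

**Theorem 5.1.** *There are coefficients, depending on $f$ and $x^0$, that satisfy (1.5) with $M=2$ and $s_k\le1$, for which the heavy-ball sequence has $f(x^k)\le\kappa_2R^2k^{-3/2}$ for all $k\ge1$. The constant $\kappa_2$ is absolute.*

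*Proof.* Consider one stage, continued for $n$ steps without stopping. Put $\varphi=\sigma f$, $E=\sigma\Delta$ and $\mathcal H_i=\mathcal H(z^i+v^i,v^i)$. Then $\mathcal H_0\le(1+\sigma)E$. By Lemma 5.1, $(1+\kappa_1\sigma^2)^{-i}\mathcal H_i$ is a nonnegative supermartingale.

For small $\sigma_0$, the three conditions

$$\max_{i\le n}\mathcal H_i\le1.1E,\qquad\max_{i\le n+1}\tau_i\le\frac1{3\sqrt\sigma},\qquad\sum_{i\le n+1}\tau_i\le100(n+1)\mathbb E\tau$$

fail with probabilities at most $0.95$, $0.01$ and $0.01$. This follows from the maximal inequality, the sixth moment of $\tau$, and Markov's inequality, respectively. Fix an outcome satisfying all three. For $i\le n$,

$$|\varphi(z^i)-\varphi(z^i+v^i)|\le(2\sqrt\sigma+\sigma)\mathcal H_i\le0.05E,$$

so $f(z^i)\le1.15\Delta$.

Suppose that $f(z^j)>0.9\Delta$ for all $1\le j\le i$, where $i\le n$. Then $\|v^j\|^2\le0.5E$ for these $j$, and convexity gives

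$$\langle z^j-x^*,v^j\rangle-\langle z^{j-1}-x^*,v^{j-1}\rangle\le\tau_j\big(\|v^{j-1}\|^2-\varphi(z^j)\big)\le-0.4E\tau_j.$$

With $t_i=\tau_1+\dots+\tau_i\ge i$, we get $\langle z^i-x^*,v^i\rangle\le-0.4Et_i$. We also have $\|v^i\|\le t_i\sqrt{2.3\sigma E}$, and hence $\tau_{i+1}\|v^i\|^2\le0.4Et_i$. Therefore

$$\|z^{i+1}-x^*\|^2\le\|z^i-x^*\|^2-0.4Ei.$$

Since $0.2En^2>R^2$, the stage stops at some $i\le n$, within distance $R$ of $x^*$.

Divide each segment $[z^i,z^{i+1}]$ into $\lfloor\tau_{i+1}\rfloor$ equal steps $hv^i$, where $1\le h<2$. The first is a step of (1.3) with $s=\sigma h\tau_i\le1$ and $\theta=h/h^-$, where $h^-$ belongs to the preceding step. The others have $s=0$ and $\theta=1$. At the start of the stage take $\theta=0$. Every product of consecutive inertial parameters then vanishes or telescopes to a number at most $2$. The stage takes $O((R^2/\Delta)^{2/3})$ steps, and by convexity all its values are at most $1.15\Delta$.

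Concatenate the stages for $\Delta=0.9^jR^2$, $j\ge0$, and use zero coefficients if a minimizer is reached. Summing the geometric series of stage lengths gives the stated rate. □

**Remark 5.1.** Theorems 4.1(i) and 5.1 show that $3/2$ is the exact exponent for heavy-ball methods satisfying (1.5) and $s_k=O(\sqrt k)$. We do not determine the exponent for longer steps or unbounded momentum products. Nor do we show that the residual exponent $3/4$ in Theorem 4.2(ii) is attained within the narrower form (1.2).

## REFERENCES

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Analysis*, **9** (2001), 3–11.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[3] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms*, **8** (1994), 221–239.

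[4] Y. Dang, J. Sun and H. Xu, Inertial accelerated algorithms for solving a split feasibility problem, *Journal of Industrial and Management Optimization*, doi:10.3934/jimo.2016078.

[5] Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

[6] Q. Fu and A. Wibisono, Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time, preprint, 2025.

[7] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, Global convergence of the heavy-ball method for convex optimization, *European Control Conference*, 2015, 310–315.

[8] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, *Mathematical Programming*, 2025.

[9] C. He and S. Zhang, Heavy-ball method under randomized schedules, preprint, 2026. (Cited from memory and not verified; no proof here depends on it.)

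[10] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, **26** (2016), 57–95.

[11] G. Letac, Which functions preserve Cauchy laws?, *Proceedings of the American Mathematical Society*, **67** (1977), 277–286.

[12] J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Mathematics Doklady*, **27** (1983), 372–376.

[15] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Computational Mathematics and Mathematical Physics*, **4** (1964), 1–17.

[16] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, Cambridge University Press, 1995.

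[17] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, **20** (2004), 1261–1266.

[18] Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, *International Conference on Machine Learning*, 2024.
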